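# A Short Proof of Indexability for Admission Control to a Queue with One-Period Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted admission control of Bernoulli arrivals to a finite buffer with a geometric server, when the queue length is observed one period late. For convex nondecreasing holding costs, Jacko and Niño-Mora showed that this problem is PCL-indexable relative to bi-threshold policies, and that all its marginal productivity indices can be computed in $\mathcal O(I)$ arithmetic operations for a buffer of size $I$. We give a short, self-contained proof of both statements. It rests on one observation: under a bi-threshold policy, the cost differences between an open and a shut gate satisfy a closed linear system with nonnegative coefficients. A maximum principle then gives both the positivity of marginal works and the optimality of bi-threshold policies, and Gaussian elimination gives the indices.

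**Key words:** admission control, delayed information, restless bandits, marginal productivity index, maximum principle

## 1 Introduction

This paper revisits the problem of controlling the entry gate of a queue on the basis of information that is one period old. Such delays arise whenever a controller is remote from the buffer it serves. Jacko and Niño-Mora (2008a), cited below as JN, solved the problem by an index policy and proposed the index as a heuristic for routing to parallel queues. Our purpose is to simplify the proof of their main result.

### 1.1 Model Description

Time is discrete, and the queue holds at most $I\ge1$ jobs, counting the one in service. Except in subsection 4.2, $I$ is finite. At the start of each period a job arrives with probability $0<\lambda\le1$. It enters if the gate is open and there is room, and otherwise it is rejected. If the queue is then nonempty, one job leaves with probability $0<\mu<1$.

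Let $X(t)$ be the queue length at the start of period $t$, and let $a(t)$ be $1$ if the gate is shut and $0$ if it is open. When choosing $a(t)$, the controller knows the history only up to $a(t-1)$ and $X(t-1)$.

### 1.2 Performance Objectives

Holding $i$ jobs costs $c_i$ per period, and each rejection costs $\nu\in\mathbb R$. The main objective is to minimize the expected total cost, discounted by a factor $0<\beta<1$. The time-average cost and the number of job completions are treated afterwards as consequences.

### 1.3 Index Policies

An index policy attaches a number to each observed state and shuts the gate when that number is at least $\nu$. The idea is due to Whittle (1988). Niño-Mora (2001, 2002) extended it to the *marginal productivity index* (MPI), and gave sufficient conditions for its existence based on *partial conservation laws* (PCL). See Niño-Mora (2023) for a survey.

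For an infinite buffer, Altman and Nain (1992) and Kuri and Kumar (1995) showed that it is optimal to use two thresholds, one for each value of the previous action. Altman and Stidham (1995) obtained monotone optimal policies for more general delayed models by interchanging consecutive actions.

The indexability theorem considered here is that of JN; see also Jacko and Niño-Mora (2008b) and Jacko (2009). We know of no later proof. JN compute marginal works explicitly and verify their positivity case by case, in eight lemmas and three propositions. They then carry the Altman–Nain theorem over to finite buffers and invoke a general PCL theorem. Their algorithm needs a second calculation, for rewards.

### 1.4 Contributions

We reprove JN's Proposition 2 in full, and obtain the linear operation count of their Proposition 3 by a shorter algorithm. Three short lemmas replace both calculations and the appeal to Altman and Nain. The only outside result used for this is Bellman's equation for a finite discounted Markov decision process (MDP).

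The new ingredient is the closed system in Lemma A1. The rest draws on known ideas:

- Studying the difference between an open and a shut gate is JN's idea, as is computing the indices by a forward recursion.
- Increasing $\nu$ and switching one state at a time is Niño-Mora's adaptive-greedy method. We verify it directly, using advantage functions as in Gast, Gaujal and Khun (2022).
- The commutation of arrivals with service behind Lemma A1 is an algebraic relative of the interchange argument of Altman and Stidham.

## 2 MDP Formulation

For a function $h$ on $\{0,\dots,I\}$, define the service and arrival operators
$$(Ph)_i:=\mu h_{\max\{i-1,0\}}+(1-\mu)h_i,\qquad (Ah)_i:=(1-\lambda)h_i+\lambda h_{\min\{i+1,I\}}.$$
The queue length has transition matrix $P^1:=P$ under a shut gate and $P^0:=AP$ under an open one. The expected number of rejections in a period, called the *work*, is $W^1_i:=\lambda$ or $W^0_i:=\lambda\mathbf 1\{i=I\}$, respectively.

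Following Brooks and Leondes (1972), the state at time $t$ is $(a(t-1),X(t-1))$. In state $(a,i)$, action $a'$ incurs the cost $c_i+\nu W^a_i$ and leads to $(a',j)$ with probability $P^a_{ij}$. The states $(0,I)$ and $(1,I)$ behave identically, so we treat them as two names of one state $(*,I)$. This is problem (13) of JN. It charges each cost one period late, which only multiplies the objective by $\beta$ and adds a constant.

## 3 Restless Bandit Indexation

We identify a stationary deterministic policy with its *active set* $\mathcal S$, the set of states in which it shuts the gate. Its total costs $v^a_i$ from the states $(a,i)$ form the unique solution of
$$v^a_i=c_i+\nu W^a_i+\beta(P^av^{a'})_i,\qquad a':=\mathbf 1\{(a,i)\in\mathcal S\}.\tag{1}$$
The optimal costs over all nonanticipative policies form the unique solution of Bellman's equation, in which the right side of (1) is minimized over $a'$ (Puterman, 1994, Section 6.2). An action is *optimal* in a state if it attains this minimum.

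The problem is *indexable* if each state $x$ has a number $\nu^{\rm MPI}_x$ such that, in $x$, shutting is optimal exactly when $\nu\le\nu^{\rm MPI}_x$ and opening is optimal exactly when $\nu\ge\nu^{\rm MPI}_x$.

### 3.1 Marginal Measures

For a given $\mathcal S$, define the *action-differences* $d$ and their discounted averages $e$ by
$$d:=v^0-v^1,\qquad e:=\beta Pd.$$
Note that $d_I=0$. The *advantage* of shutting the gate now rather than opening it, when $\mathcal S$ is followed afterwards, is $q_{(a,i)}:=\beta(P^ad)_i$. Thus
$$q_{(1,i)}=e_i,\qquad q_{(0,i)}=(Ae)_i.\tag{2}$$
Comparing (1) with Bellman's equation shows that
$$\mathcal S\text{ is optimal if } q\ge0\text{ on }\mathcal S\text{ and }q\le0\text{ off }\mathcal S.\tag{3}$$

The advantage is affine in $\nu$, and we write $q^{\mathcal S}_x(\nu)=r^{\mathcal S}_x-\nu w^{\mathcal S}_x$. The coefficients are JN's *marginal reward* and *marginal work*. The marginal work does not depend on $c$.

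### 3.2 The Bi-Threshold Active-Set Family

List the states as
$$x_1,\dots,x_{2I+1}:=(1,0),\,(0,0),\,(1,1),\,(0,1),\,\dots,\,(1,I-1),\,(0,I-1),\,(*,I),$$
and put $\mathcal S_k:=\{x_m:m>k\}$ and $\mathcal F:=\{\mathcal S_0,\dots,\mathcal S_{2I+1}\}$. In the threshold notation $\widetilde{\mathcal I}_{K_0,K_1}:=\{(a,i):i\ge K_a\}$, we have
$$\mathcal S_{2K}=\widetilde{\mathcal I}_{K,K}\ \ (0\le K\le I),\qquad \mathcal S_{2K+1}=\widetilde{\mathcal I}_{K,K+1}\ \ (0\le K<I),\qquad \mathcal S_{2I+1}=\widetilde{\mathcal I}_{I+1,I+1}=\emptyset .$$

The adaptive-greedy algorithm $AG_{\mathcal F}$ starts from $\mathcal S_0$ and removes one state at a time while staying in $\mathcal F$, recording the ratio $r/w$ of each removed state. Since $\mathcal F$ is a chain, the order of removal is forced, and the output is
$$\nu_k:=r^{\mathcal S_{k-1}}_{x_k}\big/\,w^{\mathcal S_{k-1}}_{x_k},\qquad 1\le k\le 2I+1.\tag{4}$$

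**Definition 1.** The problem is *PCL($\mathcal F$)-indexable* if $w^{\mathcal S}_x>0$ for all $\mathcal S\in\mathcal F$ and all states $x$, and $\mathcal F$ contains an optimal active set for every $\nu$.

JN allow the second condition to be replaced by the requirement that (4) give the MPIs in nondecreasing order. We prove both versions.

## 4 Results

We need a little more notation. For $0\le i<I$, let
$$(\Delta h)_i:=h_{i+1}-h_i,\qquad (Th)_i:=\mu h_{i-1}+(1-\mu)h_i\quad\text{with }h_{-1}:=0,$$
and
$$\kappa_i:=1+\beta\mu\mathbf 1\{i=0\},\qquad b_i:=\lambda\big[\beta(T\Delta c)_i-\nu(\kappa_i-\beta)\big].\tag{5}$$
We also abbreviate $\eta:=\mu(1-\lambda)$ and $\sigma:=\beta(1-\lambda)(1-\mu)$.

The main result follows. The three lemmas it uses are proved in Appendix A.

**Proposition 1** (JN, Proposition 2). *Let $1\le I<\infty$, $0<\lambda\le1$ and $0<\mu,\beta<1$.*

*(i) The marginal work $w^{\mathcal S}_x$ is positive for every $\mathcal S\in\mathcal F$ and every state $x$.*

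*(ii) Suppose that $c$ is convex and nondecreasing, and put $\nu_0:=-\infty$ and $\nu_{2I+2}:=\infty$. Then $\nu_1\le\dots\le\nu_{2I+1}$, and $\mathcal S_k$ is optimal whenever $\nu_k\le\nu\le\nu_{k+1}$. The problem is PCL($\mathcal F$)-indexable and indexable, and $AG_{\mathcal F}$ computes its indices: $\nu^{\rm MPI}_{x_k}=\nu_k$.*

*Proof.* (i) Take $c=0$ and $\nu=1$, so that $q=-w$. Every $b_i$ is negative, so Lemma A2 gives $d_i<0$ for all $i<I$. Also $d_I=0$. Since $\mu>0$, each row of $P^a$ puts positive mass on $\{0,\dots,I-1\}$. Hence $q_{(a,i)}=\beta(P^ad)_i<0$.

(ii) By (i), each $q^{\mathcal S}_x(\nu)$ with $\mathcal S\in\mathcal F$ is strictly decreasing in $\nu$. At $\nu=\nu_k$ the two actions tie in $x_k$ under $\mathcal S_{k-1}$, so the costs of $\mathcal S_{k-1}$ also solve (1) for $\mathcal S_k$. At that value of $\nu$, the two policies therefore share $v$, $e$ and $q$. We show by induction on $k$ that
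$$\text{at }\nu=\nu_k:\qquad q_{x_m}\le0\ \text{ for }m\le k,\qquad q_{x_m}\ge0\ \text{ for }m\ge k.\tag{6}$$

Consider the first half of (6). It is trivial for $k=1$. For $k>1$, work under $\mathcal S_{k-1}$. The induction hypothesis gives $q_{x_k}(\nu_{k-1})\ge0=q_{x_k}(\nu_k)$, so $\nu_{k-1}\le\nu_k$. Hence $q_{x_m}(\nu_k)\le q_{x_m}(\nu_{k-1})\le0$ for $m<k$.

The second half follows from Lemma A3:

- If $x_k=(1,K)$ with $K\le I$, then $e_K=0$, and the lemma applies to $\mathcal S_{k-1}=\widetilde{\mathcal I}_{K,K}$.
- If $x_k=(0,K)$ with $K<I$, then $(1-\lambda)e_K+\lambda e_{K+1}=0$, and $e_K\le0$ by the first half. So $e_{K+1}\ge0$, and the lemma applies to $\mathcal S_k=\widetilde{\mathcal I}_{K+1,K+1}$.

This proves (6) and the ordering of the $\nu_k$.

Now let $\nu_k\le\nu\le\nu_{k+1}$. Under $\mathcal S_k$, (6) gives
$$q_{x_m}(\nu)\le q_{x_m}(\nu_k)\le0\quad(m\le k),\qquad q_{x_m}(\nu)\ge q_{x_m}(\nu_{k+1})\ge0\quad(m>k).$$
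So $\mathcal S_k$ is optimal by (3). On this closed interval, the advantage computed from the optimal costs therefore equals $q^{\mathcal S_k}$. These intervals cover $\mathbb R$, so the optimal advantage in $x_m$ is strictly decreasing on $\mathbb R$. It vanishes at $\nu_m$, which proves indexability with $\nu^{\rm MPI}_{x_m}=\nu_m$. ∎

### 4.1 A Linear-Time Algorithm for All Marginal Productivity Indices

In Figure 1, the quantities $b,u,d,e$ are affine functions of $\nu$, each stored as a pair of coefficients, and $\operatorname{root}(r-\nu w):=r/w$. The quantities $\alpha$ and $z$ are scalars.

> **Initialization.** Set $\alpha_0:=\beta$ and $u_0:=0$. For $i=0,\dots,I-1$, set
> $$z_i:=\kappa_i-(1-\lambda)\alpha_i,\qquad \alpha_{i+1}:=\frac{\beta(1-\mu)z_i}{z_i-\beta\lambda\mu},\qquad u_{i+1}:=\frac{\beta\mu\,[b_i+(1-\lambda)u_i]}{z_i-\beta\lambda\mu}.$$
>
> **Loop.** For each $K=0,\dots,I-1$, compute afresh
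> $$e_K:=\frac{\alpha_Kb_K+\kappa_Ku_K}{\kappa_K-\sigma\alpha_K},\qquad d_K:=\frac{b_K+\sigma e_K}{\kappa_K},$$
> $$d_{K+1}:=\frac{b_{K+1}+\beta\mu d_K+\beta\eta e_K}{1-\beta+\beta\mu}\ \ (\text{or }0\text{ if }K+1=I),\qquad e_{K+1}:=\beta\mu d_K+\beta(1-\mu)d_{K+1}.$$
> Output $\nu^{\rm MPI}_{(1,K)}:=\operatorname{root}(e_K)$ and $\nu^{\rm MPI}_{(0,K)}:=\operatorname{root}\big((1-\lambda)e_K+\lambda e_{K+1}\big)$.
>
> **Finalization.** Output $\nu^{\rm MPI}_{(*,I)}:=\operatorname{root}(u_I)$.

*Figure 1. Calculation of all marginal productivity indices.*

**Proposition 2** (cf. JN, Proposition 3). *Under the assumptions of Proposition 1(ii), the algorithm in Figure 1 computes all the MPIs in $\mathcal O(I)$ arithmetic operations.*

*Proof.* The operation count is clear. If $0<\alpha_i\le1$, then $z_i\ge\lambda$. Hence $z_i-\beta\lambda\mu\ge(1-\mu)z_i>0$ and $0<\alpha_{i+1}\le\beta$. Since $\sigma<1$, all displayed denominators are positive.

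Consider $\mathcal S_{2K+1}$ with $0\le K\le I$. We claim that
$$e_i=\alpha_id_i+u_i,\qquad 0\le i\le K.\tag{7}$$
This holds for $i=0$. If it holds for some $i<K$, then row $i$ of Lemma A1 becomes $z_id_i=b_i+(1-\lambda)u_i+\lambda e_{i+1}$. Substituting this into $e_{i+1}=\beta\mu d_i+\beta(1-\mu)d_{i+1}$ gives (7) for $i+1$.

For $K<I$, the loop solves (7) at $i=K$ together with row $K$ of Lemma A1, and then solves row $K+1$ if it exists. By (2), it thus finds the advantages in $x_{2K+1}$ and $x_{2K+2}$ under $\mathcal S_{2K+1}$. By the proof of Proposition 1, their roots are $\nu_{2K+1}$ and $\nu_{2K+2}$. For $K=I$, (7) reads $e_I=u_I$, and its root is $\nu_{2I+1}$. ∎

For a given $\nu$, the optimal thresholds are $K_a=\min\{i:\nu^{\rm MPI}_{(a,i)}\ge\nu\}$, with $K_a=I+1$ if there is no such $i$.

Figure 1 replaces JN's algorithm FA. We do not verify their printed listing, whose last loop step refers to a queue length $I+1$ outside the model.

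For linear $c$, neither $b_i$ nor $\kappa_i$ depends on $i\ge1$. The initialization step is then a fixed projective map of $(\alpha_i,u_i)$, given by a $4\times4$ matrix in homogeneous coordinates. Repeated squaring recovers JN's $\mathcal O(\log I)$ bound for a single index.

### 4.2 Admission Control with an Infinite Buffer

In Figure 1, the index of $(a,K)$ is the same for all $I\ge K+2$. We use this common value when $I=\infty$.

**Proposition 3.** *Let $I=\infty$ and $\beta<1$, and let $c$ be convex, nondecreasing and of polynomial growth. Then in state $x$, shutting is optimal if $\nu\le\nu^{\rm MPI}_x$, and opening is optimal if $\nu\ge\nu^{\rm MPI}_x$.*

*Proof.* Started from $(a,i)$, the systems with a finite buffer $I>i$ and with an infinite buffer coincide for $I-i$ periods. Under any policy, the remaining cost in either system is at most $\sum_{t\ge I-i}\beta^t(|c_0|+|c_{i+t}|+|\nu|)$ in absolute value. This tends to $0$ as $I\to\infty$. Hence the optimal costs converge, and so do the optimal advantages. Their weak signs, given by Proposition 1, pass to the limit. ∎

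### 4.3 Admission Control under the Time-Average Criterion

**Proposition 4.** *Let $I<\infty$ and $\lambda<1$, and let $c$ be convex and nondecreasing. With $\beta:=1$, Figure 1 outputs the finite limits $\bar\nu_k$ of the $\nu_k$ as $\beta\uparrow1$. With $\bar\nu_0:=-\infty$ and $\bar\nu_{2I+2}:=\infty$, the policy $\mathcal S_k$ minimizes the upper time-average expected cost whenever $\bar\nu_k\le\nu\le\bar\nu_{k+1}$.*

*Proof.* The bounds on denominators in the proof of Proposition 2 remain valid at $\beta=1$. There $b_0$ has negative slope in $\nu$, and the other $b_i$ have slope zero. Since $\lambda<1$, every $u_i$ with $i\ge1$ has negative slope. In loop step $K$, the slope of $e_K$ is therefore negative and that of $e_{K+1}$ is nonpositive. So all the roots exist at $\beta=1$ and are continuous there.

Given $\nu\in[\bar\nu_k,\bar\nu_{k+1}]$, choose $\nu(\beta)\in[\nu_k,\nu_{k+1}]$ tending to $\nu$. Then $\mathcal S_k$ is $\beta$-optimal for $\nu(\beta)$. Normalize discounted costs by the factor $1-\beta$, so that replacing $\nu(\beta)$ by $\nu$ changes them by at most $|\nu(\beta)-\nu|$. Under $\mathcal S_k$ the process is a finite Markov chain, so its normalized cost tends to its average cost. Under any policy, the upper limit of the normalized cost is at most the upper time-average cost, because Abel means are averages of Cesàro means. The claim follows. ∎

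JN do not state the restriction $\lambda<1$, but finite limits require it. For $\lambda=1$, $c_i=i$ and $I\ge2$, Figure 1 gives $\nu^{\rm MPI}_{(*,I)}=\operatorname{root}(b_{I-1})=\beta/(1-\beta)$.

## 5 The Job Completions Problem with Delay

Replace the holding cost by a unit reward for each completed job. Write $\nu^{\rm LIN}_x(\beta)$ for the MPI of the original problem with $c_i=i$.

**Proposition 5.** *For $I<\infty$ and $\beta<1$, the job completions problem is indexable, with index*
$$-1+\frac{1-\beta}{\beta}\,\nu^{\rm LIN}_x(\beta).$$

*Proof.* Fix any policy and an initial state $(a,i)$. Let $C$, $G$ and $L$ be the expected discounted sums of completions, rejections and queue lengths. In each period, the queue length changes by arrivals minus rejections minus completions. Summing with discounting gives
$$\frac{1-\beta}{\beta}L-\frac i\beta=\frac{\lambda}{1-\beta}-G-C.$$
Up to a term depending only on $i$, the objective $-C+\nu G$ therefore equals $\frac{1-\beta}{\beta}L+(\nu+1)G$. Now apply Proposition 1 with $c_i=i$ and rejection cost $\beta(\nu+1)/(1-\beta)$. ∎

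For $\lambda<1$, Proposition 4 shows that this index tends to $-1$ as $\beta\uparrow1$, as JN found. Their second-order index, the coefficient of $1-\beta$, is $\nu^{\rm LIN}_x(1)$, so Figure 1 computes it too.

## 6 Conclusions

Under a bi-threshold policy, the delay alters at most two rows of the linear system for the action-differences, beyond those of an always-open or always-shut gate, and all coefficients remain nonnegative. This one fact yields positive marginal works and, for convex nondecreasing holding costs, threshold optimality, indexability and a linear-time algorithm. We make no claim about longer delays or about the performance of the routing heuristic.

## A Admission Control with Delay: Analysis of Action-Differences

This appendix uses only (1), (2) and the notation introduced above. The first two lemmas hold for arbitrary $c$ and $\nu$.

### A.1 A Closed System for the Action-Differences

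**Lemma A1.** *Under every active set in $\mathcal F$,*
$$\kappa_id_i=b_i+\Lambda_i,\qquad 0\le i<I,$$
*where $\Lambda_i$ is given by the following table.*

| row $i$ | under $\widetilde{\mathcal I}_{K,K}$ | under $\widetilde{\mathcal I}_{K,K+1}$ |
|---|---|---|
| $i<K-1$ | $(1-\lambda)e_i+\lambda e_{i+1}$ | $(1-\lambda)e_i+\lambda e_{i+1}$ |
| $i=K-1$ | $(1-\lambda)e_{K-1}+\lambda(1-\beta+\beta\mu)e_K$ | $(1-\lambda)e_{K-1}+\lambda e_K$ |
| $i=K$ | $(1-\beta\lambda\mu\mathbf 1\{K\ge1\})\,e_K$ | $\sigma e_K$ |
| $i=K+1$ | $e_{K+1}$ | $e_{K+1}+\beta\eta e_K$ |
| $i>K+1$ | $e_i$ | $e_i$ |

*Proof.* Let $o^a_i:=q_{(a,i)}\mathbf 1\{(a,i)\notin\mathcal S\}$. Then (1) reads
$$v^a=c+\nu W^a+\beta P^av^1+o^a.\tag{8}$$
On $\{0,\dots,I-1\}$ we have $Ah-h=\lambda\Delta h$ and $\Delta Ph=T\Delta h$ for every $h$. Put $y:=\lambda\Delta v^1$. Subtracting the two equations (8), and separately applying $\lambda\Delta$ to the one for $a=1$, we obtain on this range
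$$d=-\lambda\nu+\beta Ty+o^0-o^1,\qquad y=\lambda\Delta c+\beta Ty+Ao^1-o^1.$$
The difference of these equations is $y=d+\lambda(\Delta c+\nu)-\rho$, where $\rho:=o^0-Ao^1$. Insert this into the first equation, and use
$$1-\beta(T\mathbf 1)_i=\kappa_i-\beta,\qquad \beta(Td)_i=e_i-(\kappa_i-1)d_i.$$
The result is
$$\kappa_id_i=b_i+\big(e_i-o^1_i+o^0_i\big)-\beta(T\rho)_i.\tag{9}$$

By (2), $\rho_i=0$ whenever $\mathcal S$ takes the same action in $(1,i)$, $(0,i)$ and $(1,i+1)$. So $\rho$ has at most one nonzero entry:

- Under $\widetilde{\mathcal I}_{K,K}$, that entry is $\rho_{K-1}=\lambda e_K$, present when $1\le K\le I$. The bracket in (9) is $(Ae)_i$ for $i<K$ and $e_i$ for $i\ge K$.
- Under $\widetilde{\mathcal I}_{K,K+1}$, that entry is $\rho_K=-(1-\lambda)e_K$. The bracket is $(Ae)_i$ for $i<K$, zero for $i=K$, and $e_i$ for $i>K$.

An entry $\rho_j$ contributes $-\beta(1-\mu)\rho_j$ to row $j$ and $-\beta\mu\rho_j$ to row $j+1$. This gives the table. ∎

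### A.2 Signs of the Action-Differences

All coefficients in the table are nonnegative, which yields a maximum principle.

**Lemma A2.** *Let the active set in $\mathcal F$ be $\widetilde{\mathcal I}_{K,K}$ or $\widetilde{\mathcal I}_{K,K+1}$. Put $n:=\min\{K,I-1\}$ and let $n\le j<I$. If $b_0,\dots,b_j<0$, then $d_0,\dots,d_j<0$.*

*Proof.* Let $M:=\max\{d_0,\dots,d_n\}$ be attained at $i$, and suppose that $M\ge0$. Since $d_I=0$, we have $e_l\le\beta M$ for all $l\le\min\{K,I\}$. By the table, $\Lambda_i$ is a combination of these $e_l$ with nonnegative coefficients of sum at most one. Hence
$$M\le\kappa_iM=b_i+\Lambda_i<\beta M,$$
a contradiction. So $d_0,\dots,d_n<0$.

If $j>n$, then $n=K$ and $e_K<0$. The table then gives $\Lambda_i\le e_i$ for $K<i\le j$, that is,
$$(1-\beta+\beta\mu)\,d_i\le b_i+\beta\mu d_{i-1}.$$
So $d_i<0$ by induction on $i$. ∎

The last lemma is the only step that uses the shape of the holding cost.

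**Lemma A3.** *Let $c$ be convex and nondecreasing, and let the active set be $\widetilde{\mathcal I}_{K,K}$ with $0\le K\le I$. If $e_K\ge0$, then $q\ge0$ on the whole active set.*

*Proof.* The case $K=I$ is immediate, so let $K<I$. By (5), $b_i$ has the sign of $\theta_i-\nu$, where
$$\theta_i:=\frac{\beta(T\Delta c)_i}{\kappa_i-\beta}.$$
The numerator is nonnegative and nondecreasing in $i$, and the denominator is positive and nonincreasing. So $\theta_i$ is nondecreasing.

If $b_K<0$, then $b_0,\dots,b_K<0$, and Lemma A2 gives $e_K<0$, contrary to assumption. Hence $b_i\ge0$ for $K\le i<I$. Row $K$ of Lemma A1 now gives $d_K\ge0$, and the rows $i>K$ read
$$(1-\beta+\beta\mu)\,d_i=b_i+\beta\mu d_{i-1}.$$
Together with $d_I=0$, this shows that $d_i\ge0$ for all $i\ge K$. Thus $e_i\ge0$ for $i>K$, while $e_K\ge0$ by assumption. The claim follows from (2). ∎
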